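\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,array,setspace}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathrm{Pr}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{A Sharp Threshold for Fast Cross-Polytope\\ Locality-Sensitive Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
The fast cross-polytope hash of Kennedy and Ward multiplies a point of $S^{d-1}$ by random signs, keeps $m$ coordinates of its Walsh--Hadamard transform, and lifts the result to $\RR^{d'}$ with a Gaussian matrix. They showed that $m=\cO(\ln^5 d\,\ln^4\ln d)$ rows retain the asymptotic sensitivity of dense cross-polytope hashing. We find the number of rows that is needed, including its leading constant. Fix distances $0<R<cR<2$, and let $m\le d'\le d$ with $m\to\infty$. With uniformly random rows, the asymptotic sensitivity is retained if and only if
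\[
m\ \ge\ \frac{1-o(1)}{\beta}\left(\frac{c^2R^2}{4-c^2R^2}\right)^{2}\ln^2 d',
\]
where $\beta\approx0.6888$ is the critical constant of the $4$-spin Curie--Weiss model. No other choice of distinct rows, made independently of the signs and the lift, lowers this threshold. Below a smaller multiple of $\ln^2d'$, some far pair collides more often than some near pair. The same method gives the best leading constant, $1/(2\beta)$, in the bound $\varepsilon^{-2}\ln^2(1/\delta)$ on the Johnson--Lindenstrauss dimension of the subsampled randomized Hadamard transform, as $\varepsilon,\delta\to0$ with unrestricted input dimension.
\end{abstract}

\section{Introduction}

In the \textbf{$(R,c)$ near neighbor problem} we preprocess a set of points so that, for any query lying within distance $R$ of the set, we can return a point within distance $cR$. \textbf{Locality-sensitive hashing} (LSH) \cite{IM} solves this problem with a random function under which near points collide more often than far points. We work on the unit sphere $S^{d-1}$ with the Euclidean metric, and fix $c>1$ and $0<R<2/c$ throughout.

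\begin{definition}
For a random function $h$ on $S^{d-1}$, put
\[
p_1=\inf_{\|x-y\|_2\le R}\PP[h(x)=h(y)],\qquad
p_2=\sup_{\|x-y\|_2\ge cR}\PP[h(x)=h(y)].
\]
The \textbf{sensitivity exponent} of $h$ is $\rho=\ln(1/p_1)/\ln(1/p_2)$, with $\rho=\infty$ if $p_2=1$.
\end{definition}

A smaller exponent gives a faster data structure, and a family with $p_2>p_1$ is not locality-sensitive at all. The \emph{cross-polytope} hash \cite{TT} applies a Gaussian matrix $\cG$ with $d'$ rows and reports the position and sign of the entry of $\cG x$ that is largest in absolute value. Andoni, Indyk, Laarhoven, Razenshteyn and Schmidt computed its exponent. Write
\[
\tau_1=\frac{R^2}{4-R^2},\qquad \tau_2=\frac{c^2R^2}{4-c^2R^2},\qquad
\rho_*=\frac{\tau_1}{\tau_2}=\frac1{c^2}\,\frac{4-c^2R^2}{4-R^2}.
\]

\begin{proposition}[Theorem 1 in \cite{AILRS}]
The dense cross-polytope hash satisfies $\ln(1/p_i)=\tau_i\ln d'+\cO(\ln\ln d')$ for $i=1,2$. Hence $\rho\to\rho_*$ as $d'\to\infty$.
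\end{proposition}

As $R\to0$, the value $\rho_*$ tends to the lower bound $1/c^2$ of \cite{OWZ}. The drawback of this hash is the dense $d'\times d$ multiplication. Kennedy and Ward \cite{KW} avoid it by first reducing the dimension and then lifting:
\begin{equation}\label{hash}
h_F(x)=\underset{u\in\{\pm e_i\}}{\argmin}\left\|\frac{\cG H_SD_bx}{\|\cG H_SD_bx\|_2}-u\right\|_2 .
\end{equation}
Here $D_b$ is a diagonal matrix of random signs, $H_S$ consists of $m$ random rows of the Walsh--Hadamard matrix, and $\cG\in\RR^{d'\times m}$ is Gaussian, with $m\le d'\le d$. Evaluating $h_F$ takes $\cO(d\ln d+md')$ operations, so one would like $m$ to be small. The main theorem of \cite{KW} obtains $\rho\to\rho_*$ with $m=\cO(\ln^5d\,\ln^4\ln d)$, while the introduction of that paper proposes $m=\cO(\ln d)$. We determine how small $m$ can be.

\subsection{Our Contributions}

\subsubsection{The threshold for the number of rows}

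Let
\[
I(\mu)=\frac{1+\mu}2\ln(1+\mu)+\frac{1-\mu}2\ln(1-\mu)
\]
be the relative entropy of a sign with mean $\mu$ with respect to a fair sign. Define
\begin{equation}\label{beta}
\beta=\min_{0<\mu\le1}\frac{I(\mu)}{\mu^4}\approx0.6888,\qquad \kappa_*=\frac{\tau_2^2}{\beta}.
\end{equation}
We prove that the threshold is $m=\kappa_*\ln^2d'$. It depends on neither the input dimension nor the near distance. For example, when the far distance is $\sqrt2$ it is about $1.4518\ln^2d'$. Table \ref{tab} summarizes the behavior on both sides. The lower bounds hold for every distribution of the row set $S$ that is independent of $b$ and $\cG$. In particular, choosing the rows from an error-correcting code does not help.

\begin{table}[h!]
\centering
\caption{The hash \eqref{hash} when $m\to\infty$ and $m/\ln^2d'\to\kappa$. The constant $\kappa_0>0$ depends on $R$.}\label{tab}
\begin{tabular}{||c|c|l||}
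\hline
Range & Rows & Behavior\\ \hline
$\kappa>\kappa_*$ & uniform & $p_1,p_2$ within constant factors of the dense hash\\ \hline
$\kappa_*/2\le\kappa\le\kappa_*$ & uniform & $\rho=\rho_*+\Theta((1-\kappa/\kappa_*)^2)+o(1)$\\ \hline
$\kappa<\kappa_*$ & arbitrary & $\rho\ge\rho_*+\Omega((1-\kappa/\kappa_*)^2)-o(1)$\\ \hline
$\kappa<\kappa_0$ & arbitrary & $p_2>p_1$\\ \hline
\end{tabular}
\end{table}

The usual Johnson--Lindenstrauss (JL) argument discards every outcome in which the projection distorts a pair, and this is too wasteful to locate the threshold. Shrinking a far pair by a fraction $t$ multiplies its collision probability by about $(d')^{\tau_2t}$. We show that, for small $t$ and the worst pairs, such a shrinkage has probability about $e^{-t\sqrt{\beta m}}$. Both exponents are linear in $t$, and the threshold is the point where their slopes agree.

\subsubsection{The constant in the fast Johnson--Lindenstrauss lemma}

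The constant $\beta$ comes from a dimension-free tail bound for the $L^4$ norm of $HD_bx$. This bound also settles the leading constant for the subsampled randomized Hadamard transform as a JL map. As $\varepsilon,\delta\to0$,
\[
m=\frac{1+o(1)}{2\beta}\,\varepsilon^{-2}\ln^2(1/\delta)\approx0.7259\,\varepsilon^{-2}\ln^2(1/\delta)
\]
uniformly random rows preserve the squared norm of any fixed vector, in any dimension, to within $1\pm\varepsilon$ with probability $1-\delta$. No smaller constant has this property. The constant is attained along a dyadic sequence of values of $\ln(1/\delta)$; between these values we determine the number of rows only up to a factor $9/8+o(1)$.

\subsection{Related work}

Randomized Hadamard transforms were introduced into near neighbor search by Ailon and Chazelle \cite{AC}. The analysis in \cite{KW} goes through the restricted isometry property \cite{HR,KrW}. Cohen, Nelson and Woodruff \cite{CNW} showed that $\cO(\varepsilon^{-2}\ln(1/\delta)\ln(1/(\varepsilon\delta)))$ rows give the JL property. Tropp \cite{Tropp} obtained optimal constants for embedding subspaces of large dimension, which is a different regime. Over all linear maps, the optimal JL dimension is $(4+o(1))\varepsilon^{-2}\ln(1/\delta)$ \cite{BGK}.

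Indicators of subspaces of $\FF_2^n$ are well-known hard inputs for Hadamard sampling \cite{BLLMR,FHL,BKW}. The standard argument conditions on all signs on the subspace being equal, and it already shows that order $\ln^2(1/\delta)$ random rows are needed for the JL property. We start from the same vectors. The optimal constant requires biased signs in place of equal ones. Arbitrary row sets require a moment argument, which counts trivial solutions of a linear equation in the manner of Sidelnikov \cite{Sid}.

For the upper bound, the idea of controlling the $L^4$ norm through the Hausdorff--Young inequality is due to Ailon and Liberty \cite{AL}. We replace their use of Talagrand's inequality by an entropy argument in the style of Marton \cite{Marton}, which loses nothing in the leading constant. The number $\beta$ is the critical inverse temperature of the $4$-spin Curie--Weiss model \cite{MSB}; we use no results about that model.

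\section{Notation}

The dimension is $d=2^n$. Coordinates are indexed by $\FF_2^n$, and $H_{s,i}=(-1)^{s\cdot i}$. The vector $b$ is uniform in $\{\pm1\}^d$. A \emph{row distribution} is any distribution of an $m$-element set $S\subset\FF_2^n$, and $S,b,\cG$ are always independent. We write
\[
A=m^{-1/2}H_SD_b,\qquad f_x=HD_bx,\qquad L=\ln d',\qquad \Lambda(\tau)=e^{-\tau L}L^{(\tau-1)/2},
\]
and set $h_F(x)=e_1$ if $Ax=0$. We regard $f_x$ as a function on $\FF_2^n$. The symbol $\avg$ denotes the uniform average, and $\|f_x\|_4^4=\avg f_x^4$. For a unit vector $x$ we have $\avg f_x^2=1$.

For nonzero vectors at angle $\varphi$, let $\tau(x,y)=\tan^2(\varphi/2)\in[0,\infty]$. Unit vectors at distances $R$ and $cR$ have $\tau=\tau_1$ and $\tau=\tau_2$ respectively. For a plane $\Pi$ through the origin, let $\lambda_1\ge\lambda_2$ be the eigenvalues of the form $\|Ax\|_2^2$ on $\Pi$. Put $r=r(\Pi)=\lambda_2/\lambda_1$, with $r=0$ if $\lambda_2=0$.

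The ratio in \eqref{beta} tends to infinity as $\mu\to0$, and its slope tends to $+\infty$ as $\mu\to1$. It therefore has a minimizer $\mu_*\in(0,1)$, numerically $\mu_*\approx0.9906$. Also $\beta\le I(1)=\ln2<0.7$. The letter $C$ denotes constants that do not depend on $d,d',m$.

\section{Main Results}

\begin{theorem}\label{main}
Fix $c>1$ and $0<R<2/c$, and put $\kappa_0=\min\{1/2,\tau_1/10\}^2$. Consider the hash \eqref{hash} along a sequence with $m\le d'\le d$, $m\to\infty$ and $m/\ln^2d'\to\kappa\in[0,\infty]$. There is a constant $C_0=C_0(R,c)$ for which the following hold.
\begin{enumerate}
\item[(i)] If $\kappa>\kappa_*$ and $S$ is uniform, then $p_i=\Theta(\Lambda(\tau_i))$ for $i=1,2$, as for the dense hash. Consequently
\[
\rho=\rho_*+\frac{1-\rho_*}{2\tau_2}\,\frac{\ln\ln d'}{\ln d'}+\cO\Big(\frac1{\ln d'}\Big).
\]
\item[(ii)] If $\kappa_*/2\le\kappa\le\kappa_*$ and $S$ is uniform, then $\rho_*-o(1)\le\rho\le\rho_*+C_0(1-\kappa/\kappa_*)^2+o(1)$.
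\item[(iii)] If $\kappa<\kappa_*$, then for every row distribution $\rho\ge\rho_*+C_0^{-1}(1-\kappa/\kappa_*)^2-o(1)$.
\item[(iv)] If $\kappa<\kappa_0$, then for every row distribution, eventually $p_1<e^{-3\sqrt m}\le p_2$.
\end{enumerate}
\end{theorem}

Passing to subsequences, we see that for uniform rows and $m\to\infty$,
\[
\rho\to\rho_*\quad\Longleftrightarrow\quad\liminf\frac{m}{\ln^2d'}\ge\kappa_*.
\]

The theorem also corrects two statements of \cite{KW}. First, the choice $d'=d$ with $m$ of order $\ln d$ falls under part (iv). If $\cG$ is applied as a dense matrix, then time $\cO(d\ln d)$ and exponent $\rho_*+o(1)$ can be achieved together exactly when $d'=\cO(d/\ln d)$. Second, the rate of convergence in part (i) has order $\ln\ln d'/\ln d'$, and not the order $1/\ln d'$ stated there.

For uniform $S$, let $\delta(m,\varepsilon)$ be the supremum of $\PP\big[\,|\|Ax\|_2^2-1|>\varepsilon\big]$ over all $d=2^n\ge m$ and all $x\in S^{d-1}$.

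\begin{theorem}\label{jl}
If $\varepsilon\to0$ and $\varepsilon\sqrt m\to\infty$, then
\[
\sqrt{2\beta}-o(1)\ \le\ \frac{\ln(1/\delta(m,\varepsilon))}{\varepsilon\sqrt m}\ \le\ \frac32\sqrt\beta+o(1).
\]
If in addition $\varepsilon\sqrt m=(1+o(1))\sqrt{2\beta}\,\mu_*^4\,2^j$ for integers $j$, then the ratio tends to $\sqrt{2\beta}$.
\end{theorem}

\subsection{Proof of Theorem \ref{main}, Parts (i) and (ii)}

We begin with three lemmas that convert distortion into collision probabilities. Their proofs are in the appendix. Let $P(\tau)$ be the collision probability of two vectors with $\tau(x,y)=\tau$ under the dense hash with $d'$ rows. It does not depend on the ambient dimension. Conditionally on $A$, the hash \eqref{hash} therefore collides with probability $P(\tau(Ax,Ay))$ whenever $Ax,Ay\ne0$.

\begin{lemma}\label{dense}
Let $J\subset(0,\infty)$ be compact. There is $C=C(J)$ such that, for large $d'$ and all $\tau\in J$,
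\[
P(\tau')\le C\Lambda(\tau)\ \text{ for }\tau'\ge\tau,\qquad
P(\tau')\ge C^{-1}\Lambda(\tau)\ \text{ for }\tau'\le\tau .
\]
\end{lemma}

\begin{lemma}\label{convert}
Fix $\tau,\eta>0$. There is $C=C(\tau,\eta)$ such that the following hold for large $d'$, every $A$, and all unit vectors $x,y$ in a plane $\Pi$, with $r=r(\Pi)$.
\begin{enumerate}
\item[(a)] If $\tau(x,y)\ge\tau$, then $\PP_{\cG}[h_F(x)=h_F(y)]\le C\Lambda(\tau)\,e^{(1+\eta)\tau L(1-r)}$.
\item[(b)] If $\tau(x,y)\le\tau$ and $r\ge1/2$, then $\PP_{\cG}[h_F(x)=h_F(y)]\ge C^{-1}\Lambda(\tau)\,e^{-2\tau L(1-r)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{near}
For every row distribution and large $d'$,
\[
p_1\le C\Lambda(\tau_1)\,e^{CL^2/m}\qquad\text{and}\qquad p_1\le 6e^{-m/1728}+e^{-\tau_1L/3}.
\]
\end{lemma}

The next inequality is the source of the constant $\beta$.

\begin{proposition}\label{fourth}
For every $d=2^n$, every $x\in S^{d-1}$ and every $t\ge0$,
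\[
\PP\big[\|f_x\|_4\ge2+t\big]\le e^{-\beta t^4}.
\]
In particular, for each $\lambda<\beta$ the moment $\EE\exp(\lambda\|f_x\|_4^4)$ is bounded uniformly in $d$ and $x$.
\end{proposition}

\noindent\emph{Proof.}
For $a\in\RR^d$ let $F(a)=\|H(a\circ x)\|_4$, where $\circ$ is the entrywise product. This is a seminorm, and $F(b)=\|f_x\|_4$. The Hausdorff--Young and H\"older inequalities give
\[
F(a)\le\|a\circ x\|_{\ell_{4/3}}\le\|a\|_{\ell_4}\|x\|_2=\|a\|_{\ell_4}.
\]
Suppose that the event $\{F(b)\ge2+t\}$ has probability $p>0$, and let $Q$ be the law of $b$ conditioned on it. Order the coordinates and put $\mu_i=\EE_Q[b_i\mid b_1,\dots,b_{i-1}]$. By the chain rule for relative entropy and the definition of $\beta$,
\[
\ln(1/p)=\EE_Q\sum_iI(\mu_i)\ge\beta\,\EE_Q\|\mu\|_{\ell_4}^4 .
\]
Fix a row $s$. Under $Q$, the terms of $\sum_i(b_i-\mu_i)x_iH_{s,i}$ are martingale differences. Given the past, the $i$th term lies in an interval of length $2|x_i|$. By the Azuma--Hoeffding inequality, the sum exceeds $z$ in absolute value with probability at most $2e^{-z^2/2}$, so its fourth moment is at most $16$. Averaging over $s$ gives $\EE_QF(b-\mu)\le2$. Therefore
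\[
2+t\le\EE_QF(b)\le\EE_QF(b-\mu)+\EE_Q\|\mu\|_{\ell_4}\le2+\big(\beta^{-1}\ln(1/p)\big)^{1/4}.
\]
This is the tail bound, and the moment bound follows by integration.\qed

We now estimate how much $A$ distorts a plane. The estimate must keep the right constant over the whole range $0<t\le1$.

\begin{proposition}\label{plane}
Let $S$ be uniform and $0<\sigma<\sqrt\beta$. There is $C=C(\sigma)$ such that for all $m\le d$, all planes $\Pi$ and all $t\in(0,1]$,
\[
\PP[1-r(\Pi)\ge t]\le C\exp\big(-\sigma(t+t^2/15)\sqrt m\big).
\]
\end{proposition}

\noindent\emph{Proof.}
By enlarging $C$ we may assume that $m$ is large. We first prove the bound for the event
\begin{equation}\label{frame}
\|Av\|_2^2\le(1-t)\|Au\|_2^2,
\end{equation}
where $u,v$ are fixed orthonormal vectors. Put
\[
\sigma_t=\sigma(1+t/15),\qquad\theta=\sigma_t/\sqrt m,\qquad B=2(\sigma_tt\sqrt m+\ln m).
\]
Since $\sigma_t^2<0.8$, we have $\theta B\le1.6t+\eta_m$, where $\eta_m=2\ln m/\sqrt m$.

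By Hoeffding's inequality, $f_u^2\le B$ on all of $S$ except with probability $2me^{-B/2}=2e^{-\sigma_tt\sqrt m}$. Outside this exception, \eqref{frame} implies $\sum_{s\in S}Z(s)\ge0$, where
\[
Z=(1-t)\min(f_u^2,B)-f_v^2 .
\]
Condition on $b$. We have $\avg Z\le-t$, $Z_-\le f_v^2$ and $Z_+\le(1-t)\min(f_u^2,B)$. The inequality $e^z\le1+z+\frac12z_-^2+\frac12e^{z_+}z_+^2$ gives
\[
\avg e^{\theta Z}\le\exp\Big(-\theta t+\frac{\theta^2}2\big(\|f_v\|_4^4+w\|f_u\|_4^4\big)\Big),\qquad w=(1-t)^2e^{\theta B}.
\]
Here $w\le e^{\eta_m}(1-t)^{0.4}\le e^{\eta_m}(1-0.4t)$. Exponential moments of a sum sampled without replacement are at most those of the sum sampled with replacement \cite[Theorem 4]{Hoeffding}. Hence
\[
\PP\Big[\sum_{s\in S}Z(s)\ge0\Big]\le e^{-\sigma_tt\sqrt m}\;\EE\exp\Big(\frac{\sigma_t^2}2\big(\|f_v\|_4^4+w\|f_u\|_4^4\big)\Big).
\]
By convexity, the last expectation is at most $\sup_x\EE\exp(\lambda\|f_x\|_4^4)$, where
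\[
\lambda=\tfrac12\sigma_t^2(1+w)\le e^{\eta_m}\sigma^2(1+t/15)^2(1-t/5)\le e^{\eta_m}\sigma^2 .
\]
For large $m$ this is at most $(\sigma^2+\beta)/2<\beta$. Proposition \ref{fourth} now gives the claimed bound for \eqref{frame}.

To pass to the plane, choose $\sigma'<\sqrt\beta$ and $\eta\in(0,1)$ with $\sigma'(1-\eta)^2\ge\sigma$. Suppose $1-r\ge t$. Let $(u,v)$ be an orthonormal basis of $\Pi$ in which $u$ makes an angle $\varphi\le\pi/4$ with a top eigenvector. Then
\[
\|Au\|_2^2-\|Av\|_2^2=(\lambda_1-\lambda_2)\cos2\varphi\ge t\cos(2\varphi)\,\|Au\|_2^2 .
\]
A fixed set of $\cO_\eta(1)$ bases always contains one with $\cos2\varphi\ge1-\eta$. Apply the first part to each of these bases, with parameters $\sigma'$ and $(1-\eta)t$, and take a union bound.\qed

We can now prove parts (i) and (ii). In both, $S$ is uniform and $L/\sqrt m$ is bounded. By Proposition \ref{plane}, every plane satisfies $1-r\le C/\sqrt m$ with probability at least $1/2$. Lemma \ref{convert}(b) then gives $p_i\ge C^{-1}\Lambda(\tau_i)$ for $i=1,2$. Lemma \ref{near} gives $p_1\le C\Lambda(\tau_1)$.

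It remains to bound $p_2$ from above. Put $a=(1+\eta)\tau_2L$. By Lemma \ref{convert}(a) and Proposition \ref{plane},
\begin{equation}\label{integral}
\frac{p_2}{\Lambda(\tau_2)}\le C\sup_\Pi\EE e^{a(1-r)}
\le C+Ca\int_0^1\exp\Big((a-\sigma\sqrt m)\,t-\frac{\sigma\sqrt m}{15}\,t^2\Big)dt .
\end{equation}

If $\kappa>\kappa_*$, choose $\eta$ small and $\sigma$ close to $\sqrt\beta$, so that $a/(\sigma\sqrt m)$ eventually stays below a constant smaller than $1$. The right side of \eqref{integral} is then bounded. Thus $\ln(1/p_i)=\tau_iL+\frac{1-\tau_i}2\ln L+\cO(1)$ for $i=1,2$, and dividing gives part (i).

If $\kappa_*/2\le\kappa\le\kappa_*$, put $\xi=\sqrt{\kappa/\kappa_*}$. The exponent in \eqref{integral} is at most $15(a-\sigma\sqrt m)^2/(4\sigma\sqrt m)$. Taking the limit along the sequence, and then letting $\eta\to0$ and $\sigma\to\sqrt\beta$, gives
\[
\liminf\frac{\ln(1/p_2)}{L}\ge\tau_2\Big(1-\frac{15(1-\xi)^2}{4\xi}\Big).
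\]
The subtracted fraction is less than $1/2$ for $\xi\in[2^{-1/2},1]$, and $1-\xi\le1-\kappa/\kappa_*$. Part (ii) follows.\qed

\subsection{Proof of Theorem \ref{main}, Parts (iii) and (iv)}\label{lower}

We construct a random pair at distance $cR$ whose law does not depend on $S$. We then bound its average collision probability from below, uniformly over all fixed sets $S$ of size $m$. Such a bound is a lower bound on $p_2$ for every row distribution. In this subsection we write $\tau=\tau_2$.

\paragraph{The hard pair.}
Let $k=2^j$ have order $\sqrt m$; we choose it below. Draw $a_1,\dots,a_j$ independently and uniformly from $\FF_2^n$, and put $a(z)=\sum_iz_ia_i$ for $z\in\FF_2^j$. The $a_i$ are linearly dependent with probability at most $k/d\le ke^{-L}$. In that case take any pair at distance $cR$. Otherwise the vectors
\[
u=k^{-1/2}\sum_ze_{a(z)},\qquad v=k^{-1/2}\sum_z(-1)^{z_j}e_{a(z)}
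\]
are orthonormal, and we set
\[
x=\frac{u+\sqrt\tau\,v}{\sqrt{1+\tau}},\qquad y=\frac{u-\sqrt\tau\,v}{\sqrt{1+\tau}} .
\]
With probability $1/2$ we exchange the roles of $u$ and $v$ in this last formula. In either case $\|x-y\|_2=cR$.

Let $T(s)=(s\cdot a_1,\dots,s\cdot a_j)$ and $\nu=(0,\dots,0,1)\in\FF_2^j$. For $\omega\in\FF_2^j$ define
\begin{equation}\label{g}
m_\omega=|\{s\in S:T(s)=\omega\}|,\qquad g(\omega)=k^{-1/2}\sum_zb_{a(z)}(-1)^{z\cdot\omega}.
\end{equation}
Then $f_u(s)=g(T(s))$ and $f_v(s)=g(T(s)+\nu)$.

Let $S_0$ be the set of rows in $S$ orthogonal to $a_1,\dots,a_{j-1}$, and let $N=|S_0|=m_0+m_\nu$. Let $\mathcal B$ be the event that both of the following hold:
\begin{itemize}
\item $|N-2m/k|\le(m/k)^{2/3}$;
\item at most $12m^2/k$ ordered pairs $(s,s')\in S^2$ have $s+s'$ orthogonal to $a_1,\dots,a_{j-1}$.
\end{itemize}
This event depends only on $a_1,\dots,a_{j-1}$. Distinct nonzero rows belong to $S_0$ pairwise independently, each with probability $2/k$. So the first condition holds with probability $1-o(1)$ by Chebyshev's inequality. The expected number of pairs in the second condition is at most $m+2m^2/k\le3m^2/k$. Hence $\PP[\mathcal B]\ge1/2$ for large $m$. On $\mathcal B$ we have $\sum_\omega m_\omega^2\le12m^2/k$.

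\paragraph{Part (iv).}
Choose $k\in[\sqrt m,2\sqrt m)$, so that $k+2m/k\le3\sqrt m$. Put $N'=2m/k+m^{1/3}$, which bounds $N$ on $\mathcal B$. Given $a_1,\dots,a_{j-1}$, the vector $a_j$ is orthogonal to all of $S_0$ with probability at least $2^{-N}$, and then $m_\nu=0$. If moreover $b_{a(z)}=1$ for all $z$, then $g$ is supported at $0$, and so $Av=0$. When $u$ and $v$ are not exchanged, this gives $Ax=Ay$. Thus
\[
p_2\ge\tfrac12\,2^{-k}\big(\tfrac12\,2^{-N'}-ke^{-L}\big).
\]
Since $\kappa<\kappa_0$, eventually $\sqrt m\le L/2$. Then $N'\le L+m^{1/3}$, so the term $ke^{-L}$ is negligible and $p_2\ge e^{-3\sqrt m}$. Eventually we also have $\tau_1L/3\ge\frac{10}3\sqrt m$, so Lemma \ref{near} gives $p_1<e^{-3\sqrt m}$. This proves part (iv).

In particular $\rho>1$ in this range, which gives part (iii) for $\kappa<\kappa_0$.

\paragraph{Part (iii): biasing the signs.}
Now let $\kappa_0\le\kappa<\kappa_*$, and write $\mu=\mu_*$ and $I=I(\mu)=\beta\mu^4$. We will take $k$ of order $L$. Define the imbalance
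\[
Y=\frac{m_0-m_\nu}{N}=\frac1N\sum_{s\in S_0}(-1)^{s\cdot a_j}.
\]
Fix linearly independent $a_1,\dots,a_j$ for which $\mathcal B$ holds. Let $Q$ be the law under which the $k$ signs $b_{a(z)}$ are independent with mean $\mu$. Under $Q$ we have
\[
g=\mu\sqrt k\,\mathbf 1_{\{0\}}+\zeta .
\]
Here $\zeta$ is an orthogonal image of a vector of independent, bounded, centered variables, and its covariance is $(1-\mu^2)\mathrm{Id}$. The Gram matrix of $(Au,Av)$ has entries
\[
\frac1m\sum_\omega m_\omega g(\omega)^2,\qquad
\frac1m\sum_\omega m_\omega g(\omega+\nu)^2,\qquad
\frac1m\sum_\omega m_\omega g(\omega)g(\omega+\nu).
\]
Since $kN/(2m)=1+o(1)$, their means are $1+\mu^2Y+o(1)$, $1-\mu^2Y+o(1)$ and $0$. Each entry has the form $g^TMg$ for a symmetric matrix $M$ with
\[
\|M\|_F^2\le\sum_\omega m_\omega^2/m^2\le12/k,\qquad\|M\,\EE_Qg\|_2^2\le kN^2/m^2=\cO(1/k).
\]
Its variance is at most $C(\|M\|_F^2+\|M\,\EE_Qg\|_2^2)=\cO(1/k)$.

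With $Q$-probability $1-o(1)$, therefore, all three entries are within $k^{-1/4}$ of their means and $|\sum_zb_{a(z)}-\mu k|\le k^{3/4}$. On this event the density of fair signs with respect to $Q$ is $e^{-kI+o(k)}$. So with probability at least $e^{-kI-o(k)}$ over fair signs, the Gram matrix equals
\[
\operatorname{diag}(1+\mu^2Y,\ 1-\mu^2Y)+o(1).
\]
All these estimates are uniform in $S$ and in $a_1,\dots,a_j$.

Put $w=\mu^2|Y|\le\mu^2<1$. For one of the two assignments of the roles of $u$ and $v$, we obtain $\tau(Ax,Ay)=\tau\frac{1-w}{1+w}+o(1)$. This value stays in a compact subset of $(0,\infty)$. Let $\mathcal B'$ be the event that $\mathcal B$ holds and the $a_i$ are linearly independent. By Lemma \ref{dense}, the average collision probability $\bar p$ of our pair satisfies
\begin{equation}\label{gain}
\bar p\ge e^{-\tau L-kI-o(L)}\;\EE\Big[\mathbf 1_{\mathcal B'}\exp\Big(\frac{2\tau Lw}{1+w}\Big)\Big].
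\end{equation}

\paragraph{Part (iii): a moment bound valid for every row set.}
The tails of $Y$ depend on $S$, but its even moments are always at least those of an average of independent signs. We therefore bound the exponential in \eqref{gain} from below by a monomial. Put
\[
q=2\lceil kI\rceil,\qquad\gamma=\frac q{2\tau L},\qquad\Gamma=\frac{\kappa_*}\kappa,\qquad\Delta=1-\frac\kappa{\kappa_*}.
\]
Choose the power of two $k$ so that $\gamma_0\Delta\le\gamma\le3\gamma_0\Delta$, where $\gamma_0=\gamma_0(R,c)$ is a small constant. This is possible for large $L$.

For $0<w\le1$, let $z=w/(1+w)\le1/2$. Then $\ln w=\ln z-\ln(1-z)\le\ln z+2z$, and so
\[
z-\gamma\ln w\ \ge\ (1-2\gamma)z-\gamma\ln z\ \ge\ \gamma\ln\frac{e(1-2\gamma)}\gamma .
\]
Multiplying by $2\tau L$ gives
\begin{equation}\label{monomial}
\exp\Big(\frac{2\tau Lw}{1+w}\Big)\ge\Big(\frac{e(1-2\gamma)\mu^2}{\gamma}\Big)^qY^q .
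\end{equation}

Given $a_1,\dots,a_{j-1}$, the expectation of $(NY)^q$ over $a_j$ is the number of tuples $(s_1,\dots,s_q)\in S_0^q$ with sum zero. Count only the tuples consisting of $q/2$ distinct rows, each repeated twice. Since $(q-1)!!\ge(q/e)^{q/2}$, we get
\begin{equation}\label{moment}
\EE_{a_j}Y^q\ge\frac{(q-1)!!\,(N-q/2)^{q/2}}{N^q}\ge\Big(\frac q{eN}\Big(1-\frac q{2N}\Big)\Big)^{q/2}.
\end{equation}
On $\mathcal B$ we have $N=(2+o(1))m/k$, and $k=(1+o(1))\gamma\tau L/I$. Hence
\[
\frac qN=(1+o(1))\frac{\gamma^2\tau^2}{I\kappa}=(1+o(1))\frac{\Gamma\gamma^2}{\mu^4}.
\]
As $\Gamma\le\kappa_*/\kappa_0$, this ratio is small when $\gamma_0$ is small. The right side of \eqref{moment} is then at least $(\gamma^2/4)^{\gamma\tau L}\ge e^{-L/2}$. Since $|Y|\le1$, replacing $\mathcal B$ by $\mathcal B'$ lowers $\EE[\mathbf 1_{\mathcal B}Y^q]$ by at most $ke^{-L}$, which is negligible in comparison.

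Combine \eqref{gain}, \eqref{monomial} and \eqref{moment}, and use $q/2=\gamma\tau L=kI+\cO(1)$. The factor $e^{q/2}$ that arises cancels $e^{-kI}$, leaving
\[
\bar p\ge\exp\Big(-\tau L+\gamma\tau L\,\ln\Big[\Gamma(1-2\gamma)^2\Big(1-\frac{\Gamma\gamma^2}{2\mu^4}\Big)\Big]-o(L)\Big).
\]
Since $\ln\Gamma\ge\Delta$, the logarithm is at least $\Delta-C\gamma\ge\Delta/2$ for small $\gamma_0$. We conclude that
\[
\ln(1/p_2)\le\tau_2L\,(1-\gamma_0\Delta^2/2)+o(L).
\]
Lemma \ref{near} gives $\ln(1/p_1)\ge\tau_1L-o(L)$, and part (iii) follows.\qed

\subsection{Proof of Theorem \ref{jl}}

We first bound $\delta(m,\varepsilon)$ from above. Fix $0<\sigma<\sqrt{2\beta}$, and put $\theta=\sigma/\sqrt m$ and $B=2(\sigma\varepsilon\sqrt m+\ln m)$. Then $\theta B\to0$. As in Proposition \ref{plane}, $f_x^2\le B$ on $S$ except with probability $2e^{-\sigma\varepsilon\sqrt m}$. Moreover
\[
\avg e^{\theta\min(f_x^2,B)}\le e^{\theta+\frac12\theta^2e^{\theta B}\|f_x\|_4^4},\qquad
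\avg e^{-\theta f_x^2}\le e^{-\theta+\frac12\theta^2\|f_x\|_4^4}.
\]
Apply Markov's inequality and \cite[Theorem 4]{Hoeffding} to both tails. This gives
\[
\PP\big[\,|\|Ax\|_2^2-1|>\varepsilon\big]\le2e^{-\sigma\varepsilon\sqrt m}\Big(1+\EE\exp\big(\tfrac12\sigma^2e^{\theta B}\|f_x\|_4^4\big)\Big).
\]
The expectation is eventually bounded by Proposition \ref{fourth}. Letting $\sigma\to\sqrt{2\beta}$ proves the first inequality of the theorem.

For the other direction we use Kolmogorov's lower exponential inequality \cite[Lemma 8.1]{LT}. It states that if $X_i$ are independent and centered, with $|X_i|\le M$ and total variance $V$, then
\[
\PP\Big[\sum_iX_i>t\Big]\ge e^{-(1+o(1))t^2/(2V)}\qquad\text{as }t^2/V\to\infty\text{ and }tM/V\to0 .
\]
Choose $k=2^j$ so that $K=\mu_*^4k$ equals $\alpha\varepsilon\sqrt m/\sqrt{2\beta}$ for some $\alpha\in[2^{-1/2},2^{1/2}]$. Let $x$ be the vector $u$ of Section \ref{lower}, with $a_1,\dots,a_j$ the first $j$ standard basis vectors. As $d\to\infty$ with $m$ and $k$ fixed, the values $T(s)$ for $s\in S$ converge in law to independent uniform elements $\omega_1,\dots,\omega_m$ of $\FF_2^j$.

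With probability $e^{-kI(\mu_*)-o(k)}=e^{-(1+o(1))\beta K}$, we have $\sum_zb_{a(z)}\ge\mu_*k$. Fix such signs. The function $g$ of \eqref{g} then satisfies $g(0)^2\ge\mu_*^2k$, $\avg g^2=1$ and $g^2\le k$. So the variables $X_i=g(\omega_i)^2-1$ are centered, bounded by $k$, and have variance between $K-1$ and $k$. Kolmogorov's inequality applies with $t=\varepsilon m$, because $t^2/V$ has order $k$ and $tM/V=\cO(\varepsilon)$. Therefore
\[
\ln\frac1{\delta(m,\varepsilon)}\le(1+o(1))\Big(\beta K+\frac{\varepsilon^2m}{2K}\Big)
=(1+o(1))\,\frac{\alpha+\alpha^{-1}}2\,\sqrt{2\beta}\;\varepsilon\sqrt m .
\]
We always have $(\alpha+\alpha^{-1})/2\le3/(2\sqrt2)$. Under the additional hypothesis of the theorem, $\alpha\to1$.\qed

\section{Open Problems}

Theorem \ref{main} determines the excess $\rho-\rho_*$ just below the threshold only up to constant factors. Our hard vectors have supports whose sizes are powers of two, which is also the reason for the gap in Theorem \ref{jl}. This restriction has no effect on the location of the threshold, but it may make the finer asymptotics oscillate.

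\begin{problem}
Determine the asymptotics of $\rho$ for $\kappa<\kappa_*$, and of $\ln(1/\delta(m,\varepsilon))$ between the dyadic values in Theorem \ref{jl}.
\end{problem}

Parts (i) and (ii) of Theorem \ref{main} use only that $H$ has orthogonal rows and entries $\pm1$, since the Hausdorff--Young inequality holds for any such matrix by interpolation. So no Hadamard matrix needs more rows, to leading order, than the Walsh--Hadamard matrix. The lower bounds, on the other hand, rely on the subspaces of $\FF_2^n$. Our argument also uses the rotation invariance of the lift, which is lost in the discretized scheme of \cite{KW}.

\begin{problem}
Find the threshold when $H$ is replaced by a discrete cosine transform, or when the entries of $\cG$ are replaced by random signs.
\end{problem}

\begin{thebibliography}{99}\small
\bibitem{AC} N. Ailon and B. Chazelle. The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.} 39, 2009.
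\bibitem{AL} N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. \emph{Discrete Comput. Geom.} 42, 2009.
\bibitem{AILRS} A. Andoni, P. Indyk, T. Laarhoven, I. Razenshteyn and L. Schmidt. Practical and optimal LSH for angular distance. \emph{NIPS}, 2015.
\bibitem{BKW} S. Bamberger, F. Krahmer and R. Ward. Johnson--Lindenstrauss embeddings with Kronecker structure. arXiv:2106.13349, 2021.
\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. \emph{FOCS}, 2019.
\bibitem{BGK} M. Burr, S. Gao and F. Knoll. Optimal bounds for Johnson--Lindenstrauss transformations. arXiv:1803.05350, 2018.
\bibitem{CNW} M. B. Cohen, J. Nelson and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{ICALP}, 2016.
\bibitem{Craig} J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{MILCOM}, 1991.
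\bibitem{DG} S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22, 2003.
\bibitem{FHL} O. N. Fandina, M. M. H{\o}gsgaard and K. G. Larsen. The fast Johnson--Lindenstrauss transform is even faster. arXiv:2204.01800, 2022.
\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. \emph{SODA}, 2016.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{IM} P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{STOC}, 1998.
\bibitem{KW} C. Kennedy and R. Ward. Fast cross-polytope locality-sensitive hashing. arXiv:1602.06922, 2016.
\bibitem{KrW} F. Krahmer and R. Ward. New and improved Johnson--Lindenstrauss embeddings via the restricted isometry property. \emph{SIAM J. Math. Anal.} 43, 2011.
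\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Marton} K. Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{MSB} S. Mukherjee, J. Son and B. B. Bhattacharya. Fluctuations of the magnetization in the $p$-spin Curie--Weiss model. \emph{Comm. Math. Phys.} 387, 2021.
\bibitem{OWZ} R. O'Donnell, Y. Wu and Y. Zhou. Optimal lower bounds for locality sensitive hashing (except when $q$ is tiny). arXiv:0912.0250, 2009.
\bibitem{Sid} V. M. Sidelnikov. On mutual correlation of sequences. \emph{Soviet Math. Dokl.} 12, 1971.
\bibitem{TT} K. Terasawa and Y. Tanaka. Spherical LSH for approximate nearest neighbor search on unit hypersphere. \emph{WADS}, 2007.
\bibitem{Tropp} J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. arXiv:1011.1595, 2010.
\end{thebibliography}

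\section{Appendix}

\subsection{Proof of Lemma \ref{dense}}

We sharpen the computation of \cite{AILRS} to constant factors. Let $(X_i,Y_i)$, $i\le d'$, be the inner products of the rows of $\cG$ with two unit vectors whose angle has parameter $\tau'$. Let $\bar\Phi$ be the standard normal upper tail, and put $W=\bar\Phi(\min(X_1,Y_1))$. Given $X_1,Y_1>0$, any other row has $|X_i|>X_1$ or $|Y_i|>Y_1$ with probability between $2W$ and $4W$. By symmetry among the $2d'$ hash values,
\begin{equation}\label{sandwich}
2d'\,\EE(1-4W)_+^{d'-1}\le P(\tau')\le2d'\,\EE(1-2W)_+^{d'-1}.
\end{equation}
Polar coordinates in the plane of the two vectors give, as in \cite{Craig}, for $t\ge0$,
\[
\PP[\min(X_1,Y_1)\ge t]=\frac1\pi\int_{\sqrt{\tau'}}^\infty e^{-t^2(1+z^2)/2}\,\frac{dz}{1+z^2}.
\]
In particular, $F_{\tau'}(w):=\PP[W\le w]$ is decreasing in $\tau'$ for $w\le1/2$.

For $\tau'=\tau\in J$ and $t\ge1$, the integral has order $t^{-2}e^{-(1+\tau)t^2/2}$, while $\bar\Phi(t)$ has order $t^{-1}e^{-t^2/2}$. Thus, uniformly for $\tau\in J$ and $0<w\le1/2$,
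\[
F_\tau(w)=\Theta\big(w^{1+\tau}(\ln(1/w))^{(\tau-1)/2}\big).
\]
It follows that $d'F_\tau(1/d')=\Theta(\Lambda(\tau))$. It also follows that $F_\tau(\min\{i/d',1/2\})\le Ci^CF_\tau(1/d')$ for all integers $i\ge1$.

If $\tau'\le\tau$, restrict the left side of \eqref{sandwich} to $W\le1/d'$. This gives $P(\tau')\ge C^{-1}d'F_\tau(1/d')$. If $\tau'\ge\tau$, split the right side according to $(i-1)/d'<W\le i/d'$. This gives
\[
P(\tau')\le2d'\sum_{i\ge1}e^{-(i-1)}F_\tau(\min\{i/d',1/2\})\le Cd'F_\tau(1/d').
\]
Both bounds follow.\qed

\subsection{Proof of Lemma \ref{convert}}

We use Wielandt's inequality: if $r>0$, then
\begin{equation}\label{wielandt}
r\,\tau(x,y)\le\tau(Ax,Ay)\le\tau(x,y)/r .
\end{equation}
For completeness we include the proof. The case $x=\pm y$ is trivial. Otherwise write $x,y=\alpha u\pm\alpha'v$, with $u,v$ orthonormal and $\alpha'/\alpha=\sqrt{\tau(x,y)}$. The cotangent of half the angle between $Ax$ and $Ay$ is
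\[
\frac{\|Ax\|_2\|Ay\|_2+\langle Ax,Ay\rangle}{\|Ax\wedge Ay\|}
\le\frac{\frac12\|Ax+Ay\|_2^2}{2\alpha\alpha'\sqrt{\lambda_1\lambda_2}}
\le\frac\alpha{\alpha'}\sqrt{\frac{\lambda_1}{\lambda_2}} .
\]
This is the left inequality in \eqref{wielandt}. Replacing $y$ by $-y$ gives the right one.

For (a), define $r_0\in(0,1)$ by $(1+\eta)(1-r_0)=1+\eta/2$. If $r\ge r_0$, then \eqref{wielandt} and Lemma \ref{dense} bound the collision probability by $C\Lambda(r\tau)\le C\Lambda(\tau)e^{\tau L(1-r)}$. If $r<r_0$, the claimed bound is at least $\Lambda(\tau)e^{(1+\eta/2)\tau L}$, which exceeds $1$ for large $d'$.

For (b), the collision probability is at least $C^{-1}\Lambda(\tau/r)\ge C^{-1}\Lambda(\tau)e^{-\tau L(1/r-1)}$, and $1/r-1\le2(1-r)$.\qed

\subsection{Proof of Lemma \ref{near}}

The number $p_1$ is at most the average collision probability of a uniformly random pair at distance $R$. Such a pair spans a uniformly random plane $\Pi$, which has a uniformly random orthonormal basis $u,v$.

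Fix $S$ and $b$. The matrix $\sqrt{m/d}\,A$ has orthonormal rows. By the standard bound for random projections \cite[Lemma 2.2]{DG}, a uniform unit vector $z$ therefore satisfies
\[
\PP\big[\,|\|Az\|_2^2-1|>t\big]\le2e^{-mt^2/12}\qquad(0<t<1).
\]
Apply this to $u$, $v$ and $(u+v)/\sqrt2$. If all three deviations are at most $t$, then the Gram matrix of $(Au,Av)$ is within $3t$ of the identity in operator norm, and so $1-r\le6t$. Hence
\[
\PP[1-r>t]\le6e^{-mt^2/432}\qquad(0<t\le1).
\]
Integrating gives $\EE e^{a(1-r)}\le Ce^{Ca^2/m}$ for all $a\ge0$. Together with Lemma \ref{convert}(a), this proves the first bound.

For the second bound, note that $r<1/2$ has probability at most $6e^{-m/1728}$. When $r\ge1/2$, Lemma \ref{convert}(a) with $\eta=1/5$ bounds the collision probability by $C\Lambda(\tau_1)e^{3\tau_1L/5}$. This is at most $e^{-\tau_1L/3}$ for large $d'$.\qed

\end{document}
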